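\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\qm}{q_{\min}}
\newcommand{\qM}{q_{\max}}
\newcommand{\RL}{\texttt{Residual Learning}}
\newcommand{\FRL}{\texttt{Feedback RL}}
\newcommand{\SRL}{\texttt{Split RL}}
\newcommand{\LRL}{\texttt{Leaky RL}}

\title{Analog In-memory Training at the Digital Rate:\\ Removing Strong Convexity, the Symmetric Point,\\ and the Hardware Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analog in-memory hardware multiplies every weight update by an unknown factor that depends on the stored weight and on the sign of the update. Wu et al.\ showed that \RL{} still converges exactly, at rate $O(K^{-1/2})$ after $K$ samples, if the objective is strongly convex and zero is a symmetric point of the device. Their later work gives $\tilde O(\kappa^4L\sigma^2/(\mu^2K))$, where $\kappa$ is the ratio of the largest response to the smallest, and asks for the sharp dependence on $\kappa$ and for an optimal algorithm. We first show that \RL{} can diverge on a smooth convex objective. We then repair it by subtracting from the residual array the change actually observed on the main array. The new method attains $O(\sqrt{L\Delta_f\sigma^2/K})$ on non-convex objectives and a last-iterate gap of $O(\sigma^2/(\mu K))$ on strongly convex ones. Both leading terms have absolute constants and match the lower bounds for digital algorithms. Only $o(K)$ transfers between arrays are needed. With one more analog array, the same rates hold on devices that have no symmetric point at all.
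\end{abstract}

\section{Introduction}
Much of the energy spent on training a large model goes into moving weights between memory and processor. Analog in-memory computing (AIMC) avoids this traffic by storing each weight matrix as the conductances of a crossbar. The crossbar multiplies vectors in place, and it absorbs a rank-one gradient without that matrix ever being formed digitally \cite{gv16}. The training problem is
\[
\min_{W\in\R^D} f(W):=\E_\xi[f(W;\xi)].
\]

\textbf{Analog update.} A cell that holds $w$ and is asked to move by $u$ ends at
\begin{equation}\label{eq:U}
U(w,u):=\begin{cases}w+u\,q_+(w),&u\ge0,\\ w+u\,q_-(w),&u<0.\end{cases}
\end{equation}
The \emph{response functions} $q_\pm$ are unknown and take values in $[\qm,\qM]\subset(0,\infty)$. The ratio $\kappa:=\qM/\qm$ is the \emph{hardware condition number}. A point where $q_+=q_-$ is a \emph{symmetric point}. Away from such points, zero-mean gradient noise produces a drift, so SGD run through \eqref{eq:U} misses the minimizer \cite{wu24,wu25}.

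\textbf{Residual learning.} Wu, Xiao, Gokmen, Fagbohungbe and Chen \cite{wu25} counter this drift with a residual array $P$ next to the main array $W$:
\begin{equation}\label{eq:RL}
\bar W_k=W_k+\gamma P_k,\qquad P_{k+1}=U\big(P_k,-\alpha\nabla f(\bar W_k;\xi_k)\big),\qquad W_{k+1}=U(W_k,\beta P_{k+1}).
\end{equation}
The last step is called a \emph{transfer}. Their main result \cite[Theorem 3 and Corollary 1]{wu25} is exact convergence at rate $O(K^{-1/2})$. It needs a strongly convex $f$, a symmetric point at zero, and a sufficiently large $\gamma$.

\subsection{Main results}
Let $L$ be the smoothness constant, $\mu$ the strong convexity constant when there is one, $\sigma^2$ the gradient variance, and $\Delta_f$ the initial gap. It is conjectured in \cite[Section 4 and Appendix B]{wu25} that strong convexity can be relaxed at no cost in the rate. This is our first question.
\begin{center}\textbf{Q1)} \emph{Is exact convergence possible for generic responses without strong convexity?}\end{center}
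For \eqref{eq:RL} as it stands the answer is no. After a change to the transfer it is yes.

The best rate known to us for generic responses is in the sequel \cite{wu26}. Given a known symmetric point, it bounds the last-iterate gap of \RL{} by $\tilde O(\kappa^4L\sigma^2/(\mu^2K))$. It also reports a lower bound $\tilde\Omega(\kappa^2\sigma^2/(\mu K))$ for that method, and leaves the following open.
\begin{center}\textbf{Q2)} \emph{What is the sharp dependence on $\kappa$, and which algorithm is optimal?}\end{center}
We show that if the main array can be read in the same way as the residual array, the optimal leading term does not depend on $\kappa$. Table~\ref{tab} compares the guarantees.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Result & Objective & Symmetric point & Rate & Transfers\\
\midrule
\cite{wu24}$^\dagger$ & non-convex & at zero & $O(K^{-1/2})$ & $K$\\
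\cite{wu25} & strongly convex & at zero & $O(K^{-1/2})$ & $K$\\
\cite{xiao26} & strongly convex & exists, unknown & $O(K^{-1/2})$ & $K$\\
\cite{wu26} & condition number $L/\mu$ & known & $\tilde O(\kappa^4L\sigma^2/(\mu^2K))$ & $K$\\
\midrule
Theorem \ref{thm:main} & non-convex & at zero & $(4+o(1))\sqrt{L\Delta_f\sigma^2/K}$ & $o(K)$\\
Theorem \ref{thm:main} & strongly convex & at zero & $(132+o(1))\,\sigma^2/(\mu K)$ & $o(K)$\\
Theorem \ref{thm:split} & either & need not exist & as in Theorem \ref{thm:main} & $o(K)$\\
\bottomrule
\end{tabular}
\caption{Exact convergence under \eqref{eq:U}. Rates of order $K^{-1/2}$ bound an averaged squared gradient or distance. Rates of order $K^{-1}$ bound the last-iterate gap. Theorem~\ref{thm:main} uses two arrays and Theorem~\ref{thm:split} uses three. $^\dagger$Linear responses only, with noise bounded from below.}\label{tab}
\end{table}

\textbf{Our contributions.}
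\begin{enumerate}
\item[\bf C1)] For every fixed $\gamma$, we give a smooth convex problem on which \RL{} diverges, although the device meets all the hypotheses of \cite{wu25} (Theorem~\ref{thm:div}).
\item[\bf C2)] We introduce \FRL, which uses the same two arrays and works for every $\gamma>0$. It attains the optimal digital rate for non-convex, Polyak--\L ojasiewicz (PL) and strongly convex objectives (Theorem~\ref{thm:main}). In the last case this removes the factor $\kappa^4L/\mu$ and the logarithms from the bound of \cite{wu26}.
\item[\bf C3)] With a third array, we obtain the same rates without any assumption about symmetric points (Theorem~\ref{thm:split}). All three restrictions of the main result of \cite{wu25} are then gone.
\item[\bf C4)] If only the operations already present in \eqref{eq:RL} are allowed, a leak on the residual array still gives $O(K^{-1/2})$ on non-convex objectives (Theorem~\ref{thm:leak}).
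\end{enumerate}

\subsection{Prior art}
\textbf{AIMC training.} The auxiliary array comes from \texttt{Tiki-Taka} \cite{gh20}, first analyzed in \cite{wu24}. An unknown symmetric point is handled empirically in \cite{rasch24}, and with a guarantee in \cite{xiao26}, where a digital buffer tracks it. Limited numbers of conductance states are studied in \cite{li25}. Mixed-precision methods \cite{nanda20,wu26b} form and accumulate the gradient digitally, which we do not allow. The construction in Section~\ref{sec:split} borrows from hardware practice: pairs of cells driven in one direction and occasionally reset \cite{burr15}, periodic carry \cite{agarwal17}, and closed-loop transfer \cite{ambrogio18}.

\textbf{Error feedback.} Keeping the unapplied part of an update for later is known as error feedback \cite{seide14,karimireddy19}. Its analysis by a virtual iterate shows that compression affects only higher-order terms \cite{stich20}, and we follow that approach. As noted in \cite{wu26}, this theory assumes an exact error memory. Here the memory is itself an analog array, so every write to it makes an error that is never recorded. Our main task is to control these errors under a second-moment assumption alone. The last-iterate argument for linearly decaying steps is taken from \cite{zamani23,defazio23}.

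\section{Analog Training with Generic Responses}\label{sec:model}
Each cell has its own pair $q_\pm$, and $U$ acts on arrays cell by cell. Products and quotients of vectors are element-wise, and $\|\cdot\|$ is the Euclidean norm.

\begin{definition}[Response class]\label{def:resp}
All responses are measurable with values in $[\qm,\qM]$. There is $\ell>0$ such that every cell of a residual array satisfies
\begin{equation}\label{eq:ell}
|q_\pm(p)-q_\pm(0)|\le \ell\,\qm|p|\qquad\text{for all }p\in\R.
\end{equation}
\end{definition}
A bounded function that is differentiable at $0$ satisfies \eqref{eq:ell} for some $\ell$. So this class contains those of \cite{wu25,xiao26,wu26}. The responses of the main array need not be continuous. Algorithms know the bounds $\qm,\qM,\ell$, but not the functions.

\textbf{Operations.} As in the main theorem of \cite{wu25}, a write follows \eqref{eq:U} and a read is exact. Every vector kept from one iteration to the next lives on an analog array. Beyond what \eqref{eq:RL} does, our main algorithm reads $W$ during transfers and keeps a scalar counter of gradient norms. For a layer gradient $xy^\top$ the norm is $\|x\|\|y\|$, so the gradient is still never formed digitally. Transfers act cell by cell. They can therefore be run one column at a time, with scratch space proportional to one column.

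\begin{assumption}[Objective]\label{as:f}
$f$ is $L$-smooth, $f^*:=\inf f$ is finite, and $f(W_0)-f^*\le\Delta_f$ with $\Delta_f>0$.
\end{assumption}
\begin{assumption}[Noise]\label{as:noise}
The samples $\xi_k$ are i.i.d. For all $W$, we have $\E[\nabla f(W;\xi)]=\nabla f(W)$ and $\E\|\nabla f(W;\xi)-\nabla f(W)\|^2\le\sigma^2$ with $\sigma>0$.
\end{assumption}
\begin{assumption}[Zero shift; dropped in Section~\ref{sec:split}]\label{as:zero}
Every cell of $P$ has $q_+(0)=q_-(0)$. The common value is unknown and may differ between cells.
\end{assumption}

Write $\bar W_k$ for the point queried in iteration $k$, and put
\[
g_k:=\nabla f(\bar W_k;\xi_k),\qquad E_K:=\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(\bar W_k)\|^2 .
\]
The symbol $\E_k$ denotes expectation given $\mathcal F_k:=\sigma(\xi_0,\dots,\xi_{k-1})$. In our upper bounds, $O(\cdot)$ and $o(\cdot)$ may depend on $L,\mu,\sigma,\Delta_f,\gamma,\qm,\qM,\ell$ and on nothing else. In particular they do not depend on $D$.

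\section{Divergence of Residual Learning without Strong Convexity}
The transfer in \eqref{eq:RL} adds to $W$ but removes nothing from $P$. Only the gradient and the device can bring $P$ back to zero. If the device pushes $P$ outward and the gradient is too weak to resist, $P$ escapes.

\begin{theorem}[Divergence of \RL]\label{thm:div}
Let $D=1$ and $W_0=P_0=0$, and let both arrays have $q_\pm(w)=1\pm\frac12\tanh w$. For every $\gamma>0$ and $C\ge0$ there are $a>0$ and a convex problem with a unique minimizer, satisfying Assumptions~\ref{as:f}--\ref{as:zero} with $L=\Delta_f=\sigma=1$, for which the following holds. If \eqref{eq:RL} is run for $K$ iterations with steps $\alpha_K\to0$, $K\alpha_K\to\infty$ and $0\le\beta_K\le C\alpha_K$, then $E_K\to a^2$.
\end{theorem}

The proof is in Appendix~\ref{app:div}. The theorem covers the steps $\alpha\asymp K^{-1/2}$ and $\beta=O(\alpha\gamma^{3/2})$ of \cite{wu25}. Thus no $\gamma$ chosen from $L,\Delta_f,\sigma$ and the device extends their result to convex objectives. The symmetric point in the example is repelling, which their response class permits. The example says nothing about attracting symmetric points, or about letting $\gamma$ grow with $K$.

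\section{Reaching the Digital Rate by Feedback}\label{sec:frl}
We make two changes to \eqref{eq:RL}.

\textbf{Feedback.} After writing to $W$, we measure how far $W$ moved and subtract that amount from $P$:
\begin{equation}\label{eq:transfer}
W'=U\big(W,\gamma P/\qM^2\big),\qquad P'=U\big(P,-(W'-W)/\gamma\big).
\end{equation}
Whatever $W$ fails to absorb stays in $P$, so the response of $W$ only delays the update. Near zero, gradients enter $P$ and feedback leaves $P$ through almost the same gain $q_\pm(0)$. That unknown gain therefore cancels as well.

\textbf{Transfer on a budget.} We transfer whenever the gradient writes since the last transfer reach total norm $r$. A write that would cross this threshold is cut into pieces. This keeps $\|P\|=O(r)$ on every sample path, even when gradients are unbounded.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\FRL. Start from $W=W_0$, $P=0$ and the counter $c=0$. For $k=0,\dots,K-1$:
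\begin{enumerate}\itemsep0pt
\item Query at $\bar W_k=W+\gamma P$ and let $u=-\eta_kg_k/\gamma$.
\item While $u\ne0$:
\begin{enumerate}\itemsep0pt
\item take the piece $v=\min\{1,(r-c)/\|u\|\}\,u$;
\item set $P\leftarrow U(P,v)$, \ $c\leftarrow c+\|v\|$, \ $u\leftarrow u-v$;
\item if $c=r$, replace $(W,P)$ by $(W',P')$ from \eqref{eq:transfer} and set $c\leftarrow0$.
\end{enumerate}
\end{enumerate}
\end{minipage}}
\end{center}

Every piece is a scalar multiple of $g_k$, so it is an ordinary gradient write. Let $W_k$ be the main array at the start of iteration $k$. The number of transfers is
\begin{equation}\label{eq:N}
N_K=\Big\lfloor \frac1{\gamma r}\sum_{k<K}\eta_k\|g_k\|\Big\rfloor ,
\end{equation}
and there are at most $K+N_K$ gradient writes. The hardware enters the error bounds only through
\begin{equation}\label{eq:dr}
\delta:=8\kappa^4\ell\qM r,\qquad \rho:=2\kappa^2\max\{\kappa,\qM\}\gamma r,\qquad S:=\delta^2\sigma^2+L^2\rho^2=O(r^2).
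\end{equation}

\textbf{Convergence.} For $0<\mu\le L$, we call $f$ \emph{$\mu$-PL} if $\|\nabla f\|^2\ge2\mu(f-f^*)$ everywhere. Every $\mu$-strongly convex function is $\mu$-PL. For PL objectives we take $K=2n$ with $n\ge k_0:=64L/\mu$, and
\begin{equation}\label{eq:steps}
\eta_k=\frac{8}{\mu(k+k_0)}\quad(0\le k<n),\qquad \eta_{n+j}=\frac{n-j}{\mu(n+1)^2}\quad(0\le j<n).
\end{equation}

\begin{theorem}[Convergence of \FRL]\label{thm:main}
Let Assumptions~\ref{as:f}--\ref{as:zero} hold. Let $\gamma>0$ be arbitrary, and let $r>0$ be such that $\delta\le1/8$.
\begin{enumerate}
\item[(a)] With $\eta_k\equiv\min\{1/(8L),\sqrt{\Delta_f/(L\sigma^2K)}\}$,
\[
E_K\le4\sqrt{\frac{L\Delta_f\sigma^2}{K}}+\frac{16L\Delta_f}{K}+12S,\qquad \E N_K=O(\sqrt K/r).
\]
\item[(b)] If $f$ is $\mu$-PL, then with the steps \eqref{eq:steps},
\[
\E f(W_K)-f^*\le\frac{260L\sigma^2}{\mu^2K}+\frac{8k_0^2\Delta_f}{K^2}+\frac{57S}{\mu},\qquad \E N_K=O((\log K)/r).
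\]
\item[(c)] If $f$ is $\mu$-strongly convex, then with the same steps,
\[
\E f(W_K)-f^*\le\frac{132\sigma^2}{\mu K}+O(K^{-2}+r^2).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Decreasing $r$ shrinks the hardware error and costs transfers, but no samples. Substituting the following values makes both the hardware error and the number of transfers negligible.

\begin{corollary}[Exact convergence at the digital rate]\label{cor}
In (a), the choice $r=K^{-1/3}$ gives
\[
E_K\le(4+o(1))\sqrt{L\Delta_f\sigma^2/K},\qquad \E N_K=O(K^{5/6}).
\]
In (b) and (c), the choice $r=K^{-2/3}$ gives gaps of at most $(260+o(1))L\sigma^2/(\mu^2K)$ and $(132+o(1))\sigma^2/(\mu K)$ respectively, with $\E N_K=O(K^{2/3}\log K)$.
\end{corollary}

\textbf{Optimality.} A digital computer can simulate any analog algorithm, so digital lower bounds apply. For $\epsilon\le c'\sqrt{L\Delta_f}$, every algorithm needs $c''L\Delta_f\sigma^2\epsilon^{-4}$ samples in the worst case to reach $\E\|\nabla f\|\le\epsilon$, where $c',c''>0$ are absolute constants \cite[Theorem 3]{arjevani}. This matches (a). A lower bound of the order of the leading term of (b) is given in \cite[Theorem 4.3]{masiha}.

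For (c), take $f(w)=\frac\mu2(w-\theta)^2$ with Gaussian gradient noise and $\theta$ in a fixed interval. Then $K$ queries amount to $K$ samples from $\mathcal N(\theta,\sigma^2/\mu^2)$. The classical minimax risk for a normal mean gives a gap of at least $(1-o(1))\sigma^2/(2\mu K)$. Hence, in the model of Section~\ref{sec:model}, the answer to Q2 as $K\to\infty$ is $\Theta(\sigma^2/(\mu K))$ with absolute constants. The factor $\kappa^2$ found in \cite{wu26} is not forced by the update rule \eqref{eq:U}.

\section{Extensions: No Symmetric Point, Inexact Writes, and Open-loop Transfer}
\subsection{Devices without a symmetric point}\label{sec:split}
Some devices, such as $q_+\equiv1$ and $q_-\equiv2$, have no symmetric point to calibrate or track. For them we use two residual arrays $P^+$ and $P^-$, both starting at $0$, and send gradients to them by positive writes only.

The algorithm \SRL{} is \FRL{} with three changes. First, it queries at $\bar W_k=W_k$. Second, a piece $v$ is written as
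\[
P^+\leftarrow U(P^+,v_+),\qquad P^-\leftarrow U(P^-,v_-),\qquad v_\pm:=\max\{\pm v,0\}.
\]
These remain crossbar operations: $(xy^\top)_+=x_+y_+^\top+x_-y_-^\top$ is a sum of two rank-one terms with disjoint supports, and so is $(xy^\top)_-$. Third, with $T:=\lceil\kappa\log(1/(\ell\qM r))\rceil$, the transfer becomes the following.
\begin{enumerate}\itemsep0pt
\item \emph{Probe.} For $s\in\{+,-\}$, read $p^s=P^s$, write $P^s\leftarrow U(P^s,p^s/\qM)$, and read the new value $\tilde p^s$. Set $m^s=(p^s)^2/(\qM(\tilde p^s-p^s))$, with $0/0:=0$.
\item \emph{Program.} Set $\hat W=W+\gamma(m^+-m^-)$. Repeat $W\leftarrow U(W,(\hat W-W)/\qM)$ a total of $T$ times.
\item \emph{Clear.} For each $s$, repeat $P^s\leftarrow U(P^s,-P^s/\qM)$ a total of $T$ times.
\end{enumerate}

\begin{theorem}[Convergence without a symmetric point]\label{thm:split}
Under Assumptions~\ref{as:f} and~\ref{as:noise} alone, Theorem~\ref{thm:main} and Corollary~\ref{cor} hold for \SRL, with $\delta:=22\kappa\ell\qM r$ and $\rho:=4\kappa\gamma r$ in \eqref{eq:dr}.
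\end{theorem}
The proof is in Appendix~\ref{app:split}. A transfer takes $O(T)$ reads and writes. With $r$ as in Corollary~\ref{cor}, all transfers together still take $o(K)$ array operations in expectation.

\subsection{Inexact writes on the main array}
Suppose the first write in \eqref{eq:transfer} is disturbed:
\begin{equation}\label{eq:omega}
W'=U(W,\gamma P/\qM^2)+\omega,\qquad\|\omega\|\le\gamma r .
\end{equation}
Here $\omega$ may be biased and may depend on the past. It can model rounding to whole pulses or bounded write noise. We prove Theorem~\ref{thm:main} in this generality. Suppose $\|\omega\|\le\nu$ always, and $r=\nu/\gamma$ satisfies $\delta\le1/8$. Then the error that remains as $K\to\infty$ is $O(\nu^2)$.

\subsection{Open-loop transfer}
Now suppose that $W$ cannot be read and gradient norms are unavailable. Strong convexity can still be removed, by letting the residual array leak. Starting from $P_0=0$ and querying at $\bar W_k=W_k$, the method \LRL{} iterates
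\begin{equation}\label{eq:leak}
P_{k+1}=U\big(U(P_k,-\lambda P_k),-\alpha g_k\big),\qquad W_{k+1}=U(W_k,\beta P_k).
\end{equation}
Like \eqref{eq:RL}, it reads $P$ once per iteration and reads nothing else.

\begin{theorem}[Convergence of \LRL]\label{thm:leak}
Let Assumptions~\ref{as:f}--\ref{as:zero} hold. There is $\epsilon_0>0$, depending only on $L,\sigma,\qm,\qM,\ell$, such that the steps $\lambda=1/(2\qM\sqrt K)$, $\alpha=\lambda/(1+2\sigma\ell)$ and $\beta=\epsilon_0\lambda$ give $E_K=O(K^{-1/2})$.
\end{theorem}
The proof is in Appendix~\ref{app:leak}. Here the constant does depend on the hardware.

\section{Conclusions and Limitations}
Under the update rule \eqref{eq:U}, unknown asymmetric responses cost only an absolute constant in the leading term of the convergence rate. This needs neither convexity nor a symmetric point. It does need a change to \RL, which can diverge on a convex problem.

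The results are theoretical, and we ran no simulations. As in the main theorem of \cite{wu25}, reads are exact and the residual arrays accept arbitrarily small writes. We do not cover the rounding noise on residual arrays that is treated in \cite{li25,xiao26}, and the probe in \SRL{} would be sensitive to read noise. The lower-order terms are polynomial in $\kappa$ and have not been optimized. The sharp dependence on $\kappa$ remains open for algorithms that never read the main array.

\begin{thebibliography}{99}\small\itemsep0pt
\bibitem{gv16} T. Gokmen and Y. Vlasov. Acceleration of deep neural network training with resistive cross-point devices: Design considerations. \emph{Frontiers in Neuroscience}, 2016.
\bibitem{wu24} Z. Wu, T. Gokmen, M. J. Rasch and T. Chen. Towards exact gradient-based training on analog in-memory computing. \emph{NeurIPS}, 2024. arXiv:2406.12774.
\bibitem{wu25} Z. Wu, Q. Xiao, T. Gokmen, O. Fagbohungbe and T. Chen. Analog in-memory training on general non-ideal resistive elements: The impact of response functions. \emph{NeurIPS}, 2025. arXiv:2502.06309.
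\bibitem{wu26} Z. Wu, Q. Xiao, T. Gokmen and T. Chen. Optimization under persistent state-dependent bias: Gradient-based method and complexity analysis. arXiv:2607.26032, 2026.
\bibitem{xiao26} Q. Xiao, J. Li, Z. Wu, T. Gokmen and T. Chen. Dynamic symmetric point tracking: Tackling non-ideal reference in analog in-memory training. \emph{ICML}, 2026. arXiv:2602.21321.
\bibitem{gh20} T. Gokmen and W. Haensch. Algorithm for training neural networks on resistive device arrays. \emph{Frontiers in Neuroscience}, 2020.
\bibitem{rasch24} M. J. Rasch, F. Carta, O. Fagbohungbe and T. Gokmen. Fast and robust analog in-memory deep neural network training. \emph{Nature Communications}, 15:7133, 2024.
\bibitem{li25} J. Li, Z. Wu, G. Liu, T. Gokmen and T. Chen. In-memory training on analog devices with limited conductance states via multi-tile residual learning. arXiv:2510.02516, 2025.
\bibitem{nanda20} S. R. Nandakumar et al. Mixed-precision deep learning based on computational memory. \emph{Frontiers in Neuroscience}, 2020.
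\bibitem{wu26b} Z. Wu, T. Gokmen, O. Fagbohungbe, T. P. Xiao and T. Chen. Making analog training scale: Co-designing mapping, optimizer, and converters. arXiv:2609.36584, 2026.
\bibitem{burr15} G. W. Burr et al. Experimental demonstration and tolerancing of a large-scale neural network (165\,000 synapses) using phase-change memory as the synaptic weight element. \emph{IEEE Trans. Electron Devices}, 2015.
\bibitem{agarwal17} S. Agarwal et al. Achieving ideal accuracies in analog neuromorphic computing using periodic carry. \emph{Symposium on VLSI Technology}, 2017.
\bibitem{ambrogio18} S. Ambrogio et al. Equivalent-accuracy accelerated neural-network training using analogue memory. \emph{Nature}, 558, 2018.
\bibitem{seide14} F. Seide, H. Fu, J. Droppo, G. Li and D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. \emph{Interspeech}, 2014.
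\bibitem{karimireddy19} S. P. Karimireddy, Q. Rebjock, S. U. Stich and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. \emph{ICML}, 2019.
\bibitem{stich20} S. U. Stich and S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates. \emph{JMLR}, 21, 2020.
\bibitem{zamani23} M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.
\bibitem{defazio23} A. Defazio, A. Cutkosky, H. Mehta and K. Mishchenko. Optimal linear decay learning rate schedules and further refinements. arXiv:2310.07831, 2023.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 2023. arXiv:1912.02365.
\bibitem{masiha} S. Masiha, N. Kiyavash and P. Thiran. Sharp first-order lower bounds under $\alpha$-Polyak--\L ojasiewicz conditions. arXiv:2606.28278, 2026.
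\end{thebibliography}

\appendix

\section{Useful Lemmas and Proofs}\label{app:lemmas}
We use two standard consequences of Assumption~\ref{as:f}. For all $w$ and $z$,
\begin{equation}\label{eq:smooth}
\|\nabla f(z)\|^2\le2L(f(z)-f^*),\qquad f(w)-f^*\le2(f(z)-f^*)+L\|w-z\|^2 .
\end{equation}
The second follows from smoothness, the first, and $\langle\nabla f(z),w-z\rangle\le\frac1{2L}\|\nabla f(z)\|^2+\frac L2\|w-z\|^2$. We also use that $u\mapsto U(w,u)$ is $\qM$-Lipschitz.

The next definition collects everything the convergence proof needs from the hardware. In it, $Z_k$ is a virtual iterate, and $b_k$ is a reserve that pays for the error of the next transfer.

\begin{definition}\label{def:track}
An algorithm \emph{$(\delta,\rho)$-tracks SGD} if there are $\mathcal F_k$-measurable $Z_k\in\R^D$ and $b_k\in[0,\delta\rho]$, with $Z_0=W_0$ and $b_0=0$, such that on every sample path
\begin{gather}
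\|W_k-Z_k\|\le\rho,\qquad\|\bar W_k-Z_k\|\le\rho,\label{eq:t1}\\
\|Z_{k+1}-Z_k+\eta_kg_k\|+b_{k+1}\le b_k+\delta\eta_k\|g_k\|.\label{eq:t2}
\end{gather}
\end{definition}
If the disturbances in \eqref{eq:omega} are random, we include those before iteration $k$ in $\mathcal F_k$, with $\xi_k$ independent of $\mathcal F_k$.

\begin{lemma}[Descent]\label{lem:descent}
Suppose Assumptions~\ref{as:f} and~\ref{as:noise} hold, the algorithm $(\delta,\rho)$-tracks SGD, $\delta\le1/8$ and $\eta_k\le1/(8L)$. Let $S=\delta^2\sigma^2+L^2\rho^2$ and
\[
V_k:=f(Z_k)-f^*+b_k\|\nabla f(Z_k)\|+\tfrac L2b_k^2 .
\]
Then
\[
\E_kV_{k+1}\le V_k-\tfrac12\eta_k\|\nabla f(\bar W_k)\|^2+L\sigma^2\eta_k^2+6S\eta_k .
\]
\end{lemma}
\begin{proof}
Drop the index $k$ and write $b'=b_{k+1}$, $J=\nabla f(Z_k)$ and $d=Z_{k+1}-Z_k=-\eta g+e$. By \eqref{eq:t2},
\[
\|e\|+b'\le b+\delta\eta\|g\|,\qquad \|d\|+b'\le b+(1+\delta)\eta\|g\|.
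\]
Smoothness bounds $f(Z_{k+1})$ and gives $\|\nabla f(Z_{k+1})\|\le\|J\|+L\|d\|$. Hence
\begin{align*}
V_{k+1}&\le f(Z_k)-f^*-\eta\langle J,g\rangle+\|J\|(\|e\|+b')+\tfrac L2(\|d\|+b')^2\\
&\le V_k-\eta\langle J,g\rangle+\eta\|g\|\big(\delta\|J\|+(1+\delta)Lb\big)+\tfrac L2(1+\delta)^2\eta^2\|g\|^2 .
\end{align*}
Let $x=\|\nabla f(\bar W_k)\|$ and $y=L\rho$. By \eqref{eq:t1}, $\|J-\nabla f(\bar W_k)\|\le y$, so $\E_k\langle J,g\rangle\ge x^2-xy$. Since $b\le\delta\rho$, we have $\delta\|J\|+(1+\delta)Lb\le\delta(x+3y)$. Moreover $\E_k\|g\|\le x+\sigma$, $\E_k\|g\|^2\le x^2+\sigma^2$ and $(1+\delta)^2\le2$. Therefore
\[
\E_kV_{k+1}\le V_k-\eta x^2+L\sigma^2\eta^2+\eta\big[xy+\delta(x+\sigma)(x+3y)+L\eta x^2\big].
\]
The bracket is at most $\frac14x^2+\frac{11}8xy+\delta\sigma x+3\delta\sigma y$. Now apply
\[
\tfrac{11}8xy\le\tfrac18x^2+4y^2,\qquad \delta\sigma x\le\tfrac18x^2+2\delta^2\sigma^2,\qquad 3\delta\sigma y\le\tfrac32S .
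\]
This bounds the bracket by $\frac12x^2+6S$.
\end{proof}

\begin{lemma}[Step schedule]\label{lem:rec}
The steps \eqref{eq:steps} satisfy $\eta_k\le1/(8L)$. If $a_k,A,B\ge0$ and $a_{k+1}\le(1-\mu\eta_k/4)a_k+A\eta_k^2+B\eta_k$, then
\[
a_k\le\frac{k_0^2a_0}{n^2}+\frac{65A}{\mu^2n}+\frac{4B}\mu\qquad(n\le k\le2n).
\]
\end{lemma}
\begin{proof}
The first claim follows from $n\ge k_0=64L/\mu$. Put $\tilde a_k=\max\{a_k-4B/\mu,0\}$, so that $\tilde a_{k+1}\le(1-\mu\eta_k/4)\tilde a_k+A\eta_k^2$. For $k<n$ and $t=k+k_0$, multiplying by $t(t-1)$ gives
\[
t(t-1)\tilde a_{k+1}\le(t-1)(t-2)\tilde a_k+64A/\mu^2 .
\]
Summing yields $n^2\tilde a_n\le k_0^2a_0+64An/\mu^2$. After time $n$, the sequence $\tilde a_k$ grows by at most $A\sum_{k\ge n}\eta_k^2\le A/(\mu^2n)$.
\end{proof}

\section{Proof of Theorem \ref{thm:div}: Divergence of Residual Learning}\label{app:div}
\textbf{The instance.} For $a\in(0,1/8]$, let $\tau=5\log(1+1/a)$ and $R=1/a$. Fix $a$ so small that
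\begin{equation}\label{eq:a}
2\gamma(\tau+1)+3C(\tau+1)^2\le R-1 .
\end{equation}
Let $f$ be the Huber function with $f(R)=0$ and $f'(w)=\max\{-a,\min\{a,w-R\}\}$. It is convex and $1$-smooth, its unique minimizer is $R$, and $f(0)\le aR=1$. Let $f(w;\xi)=f(w)+\xi w$ with $\xi$ uniform on $\{-1,1\}$.

Write $h=\frac12\tanh$, so that $U(p,u)=p+u+|u|h(p)$. Take $K$ large enough that $\alpha=\alpha_K\le1$. Since $|f'|\le a$, we have $\E_k|g_k|=1$ and $\big||g_k|-1\big|\le a$. Thus
\begin{equation}\label{eq:P}
P_{k+1}=P_k+\alpha\big(h(P_k)-f'(\bar W_k)\big)+\alpha\varepsilon_k,\qquad \varepsilon_k:=-\xi_k+(|g_k|-1)h(P_k),
\end{equation}
where $\E_k\varepsilon_k=0$ and $|\varepsilon_k|\le2$.

\textbf{(Step 1) $P$ leaves the origin.} Let $k_1=\lceil\tau/\alpha\rceil$. The responses are at most $3/2$ and $|g_k|\le9/8$. Hence $|P_k|\le2\alpha k$ and $|W_k|\le3C(\alpha k)^2$. By \eqref{eq:a}, $|W_k|$ and $|\bar W_k|$ are at most $R-1$ for $k\le k_1$. In particular $f'(\bar W_k)=-a$ for these $k$.

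Let $p$ solve $\dot p=a+h(p)$ with $p(0)=0$. It is increasing, and $h(p)\ge p/5$ on $[0,2]$. So $p(t)\ge\min\{2,5a(e^{t/5}-1)\}$, and $p(\alpha k_1)\ge p(\tau)\ge2$. The function $h$ is bounded and $\frac12$-Lipschitz. Comparing \eqref{eq:P} with the differential equation by the discrete Gronwall inequality gives
\[
|P_{k_1}-p(\alpha k_1)|\le e^{(\tau+1)/2}\Big(\max_{k\le k_1}\Big|\alpha\sum_{j<k}\varepsilon_j\Big|+(\tau+1)\alpha\Big).
\]
By Doob's inequality, the maximum has second moment at most $16\alpha(\tau+1)$. Therefore $\Pr(P_{k_1}\ge3/2)\to1$.

\textbf{(Step 2) $P$ never returns.} By Hoeffding's lemma, $\exp\big(-\frac1{16}\sum_{j<m}\varepsilon_{k_1+j}-\frac m{128}\big)$ is a supermartingale in $m$. By Ville's inequality, with probability at least $1-e^{-1/(32\alpha)}$,
\[
\alpha\sum_{j<m}\varepsilon_{k_1+j}\ge-\frac12-\frac{\alpha m}8\qquad\text{for all }m\ge0 .
\]
Suppose this holds and $P_{k_1}\ge3/2$. Whenever $P_k\ge1$, we have $h(P_k)-f'(\bar W_k)\ge h(1)-1/8\ge1/4$. Induction in \eqref{eq:P} then gives $P_{k_1+m}\ge1+\alpha m/8$ for all $m$. So $W_k$ is nondecreasing from time $k_1$ on, and $\bar W_{k_1+m}\ge-R+\gamma\alpha m/8$.

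It follows that $f'(\bar W_{k_1+m})=a$ once $\alpha m\ge8(2R+1)/\gamma$. With probability tending to one, this covers all iterations except the first $\mathrm{const}/\alpha=o(K)$. Since $|f'|\le a$ everywhere, $E_K\to a^2$.\qed

\section{Proof of Theorem \ref{thm:main}: Convergence of Feedback RL}\label{app:main}
\subsection{Main proof}\label{app:mainproof}
Apart from the count \eqref{eq:N}, the proof uses the algorithm only through the following lemma, which is proved in Appendix~\ref{app:track}.

\begin{lemma}[Tracking]\label{lem:track}
Under Assumption~\ref{as:zero}, \FRL{} $(\delta,\rho)$-tracks SGD with $\delta,\rho$ as in \eqref{eq:dr}. This remains true under the disturbance \eqref{eq:omega}.
\end{lemma}

\textbf{Part (a).} Sum Lemma~\ref{lem:descent} over $k$, using $V_0\le\Delta_f$ and $V_K\ge0$. This gives
\[
E_K\le\frac{2\Delta_f}{\eta K}+2L\sigma^2\eta+12S ,
\]
and the stated bound follows from the choice of $\eta$. By \eqref{eq:N} and Jensen's inequality, $\E N_K\le\eta K\sqrt{\sigma^2+E_K}/(\gamma r)=O(\sqrt K/r)$.

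\textbf{Part (b).} Let $J=\nabla f(Z_k)$. Use the PL inequality, the bound $b_k\|J\|\le\frac1{2L}\|J\|^2+\frac L2b_k^2$, and $\mu\le L$. Together with $b_k\le\rho$ and \eqref{eq:t1}, they give
\[
V_k\le\frac{\|J\|^2}\mu+Lb_k^2\le\frac{2\|\nabla f(\bar W_k)\|^2+3L^2\rho^2}{\mu}.
\]
Lemma~\ref{lem:descent} now yields
\begin{equation}\label{eq:PL}
\E V_{k+1}\le(1-\mu\eta_k/4)\,\E V_k+L\sigma^2\eta_k^2+7S\eta_k .
\end{equation}
By \eqref{eq:smooth}, $f(W_K)-f^*\le2V_K+L\rho^2\le2V_K+S/\mu$. Lemma~\ref{lem:rec} with $n=K/2$ gives the stated bound.

Since $L\eta_k\le1/8$, induction in \eqref{eq:PL} also gives $\E V_k\le\Delta_f+(\sigma^2/2+28S)/\mu$ for all $k$. Moreover $\|\nabla f(\bar W_k)\|^2\le4LV_k+2S$, by \eqref{eq:smooth} and \eqref{eq:t1}. Hence
\begin{equation}\label{eq:M}
\E\|g_k\|^2\le M^2:=4L\Delta_f+\frac L\mu(3\sigma^2+114S)=O(1).
\end{equation}
Therefore $\E N_K\le M\sum_k\eta_k/(\gamma r)=O((\log K)/r)$.

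\textbf{Part (c).} We compare with digital SGD driven by the same noise. Let
\[
\zeta_k=g_k-\nabla f(\bar W_k),\qquad Y_0=W_0,\qquad Y_{k+1}=Y_k-\eta_k(\nabla f(Y_k)+\zeta_k).
\]
Then $\E_k\zeta_k=0$ and $\E_k\|\zeta_k\|^2\le\sigma^2$. Recall that for $\eta\le1/L$, the map $w\mapsto w-\eta\nabla f(w)$ is $(1-\mu\eta)$-Lipschitz.

\emph{Step 1: the two sequences stay close.} Let $\Gamma_k=\|Z_k-Y_k\|+b_k$. The noise cancels in $Z_{k+1}-Y_{k+1}$, so \eqref{eq:t1} and \eqref{eq:t2} give
\begin{align*}
\Gamma_{k+1}&\le(1-\mu\eta_k)\|Z_k-Y_k\|+\eta_kL\rho+b_k+\delta\eta_k\|g_k\|\\
&\le(1-\mu\eta_k)\Gamma_k+\eta_k(2L\rho+\delta\|g_k\|),
\end{align*}
where we used $\mu b_k\le L\rho$. By Minkowski's inequality, \eqref{eq:M} and induction, $(\E\Gamma_k^2)^{1/2}\le(2L\rho+\delta M)/\mu$. Thus
\begin{equation}\label{eq:couple}
\E\|W_K-Y_K\|^2\le(3L\rho+\delta M)^2/\mu^2=O(r^2).
\end{equation}

\emph{Step 2: distance to the minimizer $W^*$.} We have $\E\|Y_{k+1}-W^*\|^2\le(1-\mu\eta_k)^2\E\|Y_k-W^*\|^2+\sigma^2\eta_k^2$ and $\|W_0-W^*\|^2\le2\Delta_f/\mu$. By Lemma~\ref{lem:rec},
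\[
\E\|Y_k-W^*\|^2\le Q:=\frac{2k_0^2\Delta_f}{\mu n^2}+\frac{65\sigma^2}{\mu^2n}\qquad(n\le k\le2n).
\]

\emph{Step 3: the last iterate.} We use the argument of \cite{zamani23,defazio23}. Let $y_j=Y_{n+j}$ for $0\le j\le n$, and $h_j=\nabla f(y_j)+\zeta_{n+j}$ for $j<n$. Set $h_n=\nabla f(y_n)$ and $y_{n+1}=y_n$. With $s=1/(\mu(n+1))$, we have $y_{j+1}=y_j-s\frac{n-j}{n+1}h_j$ for $0\le j\le n$. Define
\[
x_0=y_0,\qquad x_{j+1}=x_j-sh_j,\qquad z_j=y_j+\frac{n+1-j}{n+1}(W^*-x_j).
\]
Then $z_0=W^*$ and $z_{n+1}=Y_K$. Substitution shows that $z_{j+1}=z_j+(y_j-z_j)/(n+1-j)$. Applying convexity twice,
\[
f(z_{j+1})-f(z_j)\le\frac{f(y_j)-f(z_j)}{n+1-j}\le\frac{\langle\nabla f(y_j),y_j-z_j\rangle}{n+1-j}=\frac{\langle\nabla f(y_j),x_j-W^*\rangle}{n+1}.
\]
Since $x_j$ is $\mathcal F_{n+j}$-measurable, we may replace $\nabla f(y_j)$ by $h_j$ in expectation. Also $\E\|h_j\|^2\le\sigma^2+L^2Q$, and
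\[
2s\langle h_j,x_j-W^*\rangle=\|x_j-W^*\|^2-\|x_{j+1}-W^*\|^2+s^2\|h_j\|^2 .
\]
Summing over $0\le j\le n$ gives
\[
\E f(Y_K)-f^*\le\frac{\mu Q}2+\frac{\sigma^2+L^2Q}{2\mu(n+1)}\le\frac{66\sigma^2}{\mu K}+O(K^{-2}).
\]
Combining this with \eqref{eq:smooth} and \eqref{eq:couple} proves (c).\qed

\subsection{Proof of Lemma \ref{lem:track}: Tracking}\label{app:track}
\textbf{(Step 1) The residual stays small.} Let $B=2\kappa^2\qM r$. We claim that $\|P\|\le B$ at all times. Between two transfers, the gradient writes move $P$ by at most $\qM r$. It therefore suffices to show that $\|P\|\le B-\qM r$ initially and after each transfer. Initially $P=0$.

If $\omega=0$, the transfer \eqref{eq:transfer} multiplies each entry of $P$ by $1-qq'/\qM^2\in[0,1-\kappa^{-2}]$, where $q,q'$ are the two responses involved. A nonzero $\omega$ changes the result by at most $\qM\|\omega\|/\gamma\le\qM r$. So $\|P\|\le B$ implies
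\[
\|P'\|\le(1-\kappa^{-2})B+\qM r=B-\qM r ,
\]
and the claim follows by induction.

\textbf{(Step 2) The virtual iterate.} Let $A\in\R^D$ collect the values $q_+(0)=q_-(0)$ of the cells of $P$. At any moment, define
\[
Z:=W+\gamma P/A,\qquad b:=(2\kappa^2+1)\ell B\gamma c .
\]
Let $Z_k,b_k$ be their values at the start of iteration $k$. Both $\|W-Z\|$ and $\|W+\gamma P-Z\|$ are at most $\gamma B\max\{1,1/\qm\}=\rho$, which is \eqref{eq:t1}. Since $\delta=4\kappa^2\ell B$ and $c\le r$, we have $0\le b\le\delta\gamma r\le\delta\rho$. By \eqref{eq:ell} and Step 1, any write $v$ to $P$ satisfies
\begin{equation}\label{eq:lin}
\big\|(U(P,v)-P)/A-v\big\|\le\ell B\|v\| .
\end{equation}

\textbf{(Step 3) Accounting for the errors.} By \eqref{eq:lin}, a gradient piece $v$ changes $Z$ by $\gamma v$ plus an error of norm at most $\ell B\gamma\|v\|$. It increases $b$ by $(2\kappa^2+1)\ell B\gamma\|v\|$. The error and the increase sum to at most $\delta\gamma\|v\|$.

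A transfer writes $v=-(W'-W)/\gamma$ to $P$, where $\|v\|\le B/\qM+r=(2\kappa^2+1)r$. The terms $W'-W$ and $\gamma v$ cancel in $Z$. By \eqref{eq:lin}, $Z$ moves by at most $(2\kappa^2+1)\ell B\gamma r$. This is exactly the amount by which $b$ drops when $c$ is reset from $r$ to $0$.

The pieces of iteration $k$ all point in the same direction, so $\sum\gamma v=-\eta_kg_k$ and $\sum\gamma\|v\|=\eta_k\|g_k\|$. Adding up the pieces and transfers of that iteration with the triangle inequality gives \eqref{eq:t2}.\qed

\section{Proof of Theorem \ref{thm:split}: Convergence of Split RL}\label{app:split}
The count \eqref{eq:N} is unchanged. By Appendix~\ref{app:mainproof}, it suffices to show that \SRL{} $(\delta,\rho)$-tracks SGD. Let $\epsilon=\ell\qM r$, so that $\delta=22\kappa\epsilon\le1/8$ and $(1-1/\kappa)^T\le\epsilon\le1/4$. Let $B=2\qM r$, so that $\ell B=2\epsilon$ and $B/\qm=2\kappa r$.

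\textbf{(Step 1) The residuals stay small.} Each clearing write multiplies every entry of $P^s$ by a factor in $[0,1-1/\kappa]$. All other writes to $P^s$ are nonnegative, so $P^s\ge0$ throughout. The probe at most doubles each entry. After a transfer we therefore have $\|P^s\|\le2\epsilon\|p^s\|\le\|p^s\|/2$. Between transfers, $P^s$ moves by at most $\qM r=B/2$. By induction, $\|P^s\|\le B$ outside transfers, and in particular $\|p^s\|\le B$.

\textbf{(Step 2) The virtual iterate.} Let $A^s$ collect the values $q_+(0)$ of the cells of $P^s$. Define
\[
Z:=W+\gamma(P^+/A^+-P^-/A^-),\qquad b:=20\kappa\epsilon\gamma c .
\]
Then $\|W-Z\|\le4\kappa\gamma r=\rho$ and $0\le b\le\delta\rho$.

\textbf{(Step 3) Accounting for the errors.} The vectors $v_+$ and $v_-$ are nonnegative and have disjoint supports. By \eqref{eq:ell}, a piece $v$ changes $Z$ by $\gamma v$ plus an error of norm at most $2\epsilon\gamma\|v\|$. Together with the increase of $b$, this is at most $\delta\gamma\|v\|$.

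In a transfer, the probe gives $\tilde p^s-p^s=p^sq_+(p^s)/\qM$, so $m^s=p^s/q_+(p^s)$. Hence $\|m^s\|\le2\kappa r$, and by \eqref{eq:ell},
\[
\|m^s-p^s/A^s\|\le\ell B\|m^s\|\le4\kappa\epsilon r .
\]
Each programming write multiplies every entry of $\hat W-W$ by a factor in $[0,1-1/\kappa]$. So the new main array satisfies
\[
\|W_{\rm new}-\hat W\|\le\epsilon\gamma\|m^+-m^-\|\le4\kappa\epsilon\gamma r .
\]
By Step 1, $\|P^s_{\rm new}/A^s\|\le2\epsilon B/\qm=4\kappa\epsilon r$. Reading $s$ as a sign,
\[
Z_{\rm new}-Z_{\rm old}=(W_{\rm new}-\hat W)+\gamma\sum_{s}s\,\big(m^s-p^s/A^s+P^s_{\rm new}/A^s\big).
\]
This has norm at most $20\kappa\epsilon\gamma r$, which is the drop in $b$. Summing over iteration $k$ as in Appendix~\ref{app:track} gives \eqref{eq:t2}.\qed

\section{Proof of Theorem \ref{thm:leak}: Convergence of Leaky RL}\label{app:leak}
As in \cite{wu24}, we view $P_k$ as a scaled estimate of the gradient. To handle generic responses, we let the scale vary with the cell and with time. Below, $c_0:=\alpha/\lambda$, and $c_1,c_2,\dots$ are positive constants that depend only on $L,\sigma,\qm,\qM,\ell$. Write $J_k=\nabla f(W_k)$.

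\textbf{(Step 1) Mean update of one cell.} Fix a cell and drop its index. Let $F=(q_-+q_+)/2$ and $G=(q_--q_+)/2$, so that $U(p,u)=p+uF(p)-|u|G(p)$. Assumption~\ref{as:zero} and \eqref{eq:ell} give $|G(p)|\le\ell\qm|p|$.

After the leak, the cell holds $p=(1-\lambda q)P_k$ for some $q\in[\qm,\qM]$. Write $\E_k|g_k|=|J_k|+m$, where $0\le m\le\sigma$. We have $J_kF(p)+|J_k|G(p)=\tilde q_kJ_k$ with $\tilde q_k\in\{q_+(p),q_-(p)\}$. We also have $\alpha mG(p)=\chi p$ for some $\chi$ with $|\chi|\le\alpha\sigma\ell\qm\le\lambda\qm/2$. Hence
\[
\E_kP_{k+1}=(1-\theta_k)P_k-\alpha\tilde q_kJ_k,\qquad \theta_k:=\lambda q+\chi(1-\lambda q)\in[\lambda\qm/2,\,2\lambda\qM]\subset(0,1].
\]
Both $\theta_k$ and $\tilde q_k$ are $\mathcal F_k$-measurable.

\textbf{(Step 2) Tracking the gradient.} In each cell, set $A_0=c_0$ and $A_{k+1}=(1-\theta_k)A_k+\alpha\tilde q_k$. This is a convex combination of $A_k$ and $\alpha\tilde q_k/\theta_k$, so $A_k\in[c_0/(2\kappa),2\kappa c_0]$ for all $k$. Returning to vectors, let $X_k=P_k+A_kJ_k$. Then
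\[
X_{k+1}=(1-\theta_k)X_k+A_{k+1}(J_{k+1}-J_k)+(P_{k+1}-\E_kP_{k+1}).
\]
By \eqref{eq:leak}, $W_{k+1}$ is $\mathcal F_k$-measurable, and hence so are the first two terms. Also $\|J_{k+1}-J_k\|\le L\qM\beta\|P_k\|$. The last term has conditional mean zero. Its conditional second moment is at most $\qM^2\alpha^2\sigma^2$, because $U(p,\cdot)$ is $\qM$-Lipschitz. With $c_1=\qm/2$, Young's inequality gives
\begin{equation}\label{eq:X}
\E_k\|X_{k+1}\|^2\le(1-c_1\lambda)\|X_k\|^2+c_2\frac{\beta^2}{\lambda}\|P_k\|^2+c_3\lambda^2 .
\end{equation}

\textbf{(Step 3) Descent.} In each cell, $W_{k+1}-W_k=\beta q'P_k$ for some $q'\in[\qm,\qM]$, and $J_k=(X_k-P_k)/A_k$. Their product is at most $\frac{\beta q'}{2A_k}(X_k^2-P_k^2)$. Summing over cells and using smoothness,
\begin{equation}\label{eq:fleak}
f(W_{k+1})\le f(W_k)-c_4\beta\|P_k\|^2+c_5\beta\|X_k\|^2+\tfrac L2\qM^2\beta^2\|P_k\|^2 .
\end{equation}
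Choose $\epsilon_0$ so that $2c_2c_5\epsilon_0^2/c_1+L\qM\epsilon_0/4\le c_4/2$, and let $\Psi_k=f(W_k)-f^*+(2c_5\epsilon_0/c_1)\|X_k\|^2$. Since $\beta=\epsilon_0\lambda\le\epsilon_0/(2\qM)$, inequalities \eqref{eq:X} and \eqref{eq:fleak} give
\[
\E_k\Psi_{k+1}\le\Psi_k-\beta\big(\tfrac{c_4}2\|P_k\|^2+c_5\|X_k\|^2\big)+c_6\lambda^2\le\Psi_k-c_7\lambda\|J_k\|^2+c_6\lambda^2 .
\]
The last step uses $\|J_k\|\le(2\kappa/c_0)(\|X_k\|+\|P_k\|)$. Finally $X_0=c_0J_0$, so $\Psi_0=O(1)$ by \eqref{eq:smooth}. Summing over $k$ gives $E_K=O(1/(\lambda K)+\lambda)=O(K^{-1/2})$.\qed

\end{document}
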